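\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\def\E{\mathsf{E}}
\def\R{\mathbb{R}}
\def\L{\mathcal{L}}
\def\Reg{\mathcal{S}}
\def\fr{\mathrm{fr}}
\def\bn{\overline{\nu}}
\numberwithin{equation}{section}

\title[Irreversible reinsurance with jumps]{Irreversible reinsurance with jumps: A barrier theorem for log-convex claim tails, and its failure for frozen retentions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
An insurer may pay a fixed cost, once, to enter a perpetual reinsurance treaty priced by the expected value principle. Its aim is to minimize expected discounted capital injections. In the diffusion approximation it is known to be optimal to sign when the surplus reaches a barrier. We study the problem for spectrally negative L\'evy surplus processes with finite mean, including the Cram\'er-Lundberg model. If the retention may be adjusted after signing and the claim tail is log-convex, we prove that a barrier strategy is optimal for every positive fixed cost, every positive loading and every initial surplus. Neither hypothesis can be dropped. For every bounded claim distribution there are a loading and a fixed cost for which no barrier strategy is optimal for all initial surpluses. If the retention is frozen at signing, the optimal signing region can have arbitrarily many components, even for claims that are mixtures of exponentials.
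\end{abstract}

\maketitle

{\textbf{MSC2020 subject classification}}: 91G05, 60G40, 60G51, 93E20.

\section{Introduction}

Setting up a reinsurance programme is expensive, and the expense cannot be recovered. An insurer that is short of capital therefore faces a dilemma: it needs protection, but the fee takes away the capital that it wants to protect. It has to decide when to sign, and not only what to cede.

Federico, Ferrari and Torrente \cite{FFT} solve this problem for an insurer that minimizes discounted capital injections, in the diffusion approximation of the Cram\'er-Lundberg model. They find that the best retention does not depend on the surplus, and that one should sign when the surplus reaches a barrier. Fixed costs under other criteria are treated in \cite{BC,EY,LZY}, and other forms of irreversibility in \cite{BD,YPW}. All these works use diffusion models. With jumps, reinsurance under the capital injection criterion is studied in \cite{ES11}, but without a fixed cost. We know of no earlier work on the signing time under this criterion in a jump model.

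It is not clear that the barrier should survive. A diffusion cannot jump over the boundary of the signing region. With jumps, even a rich insurer that delays may be thrown back to a state in which it is glad to have kept the fee. The same question has shaped de Finetti's dividend problem. There, barrier strategies can fail in the Cram\'er-Lundberg model \cite{AM}, but they are optimal for completely monotone jump densities \cite{Loeffen} and, more generally, for log-convex jump tails \cite{LR}; see \cite{MR} for a recent extension.

This paper gives corresponding results for irreversible reinsurance. The model of \cite{FFT} has two natural extensions. In the first the treaty is \emph{adjustable}: it is signed once, but the retention may then follow the surplus, as in \cite{BC}. In the second the retention is \emph{frozen} at the value chosen on signing, which is how \cite{FFT} is formulated. In the diffusion approximation the two problems have the same solution, because a constant retention is optimal among all adapted ones \cite{ES09}. We show that with jumps they behave very differently. Throughout, reinsurance is bought per claim, in any form, under the expected value principle.

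\begin{itemize}
\item For adjustable treaties and a log-convex claim tail, a barrier strategy is optimal for every fixed cost $K>0$ and every initial surplus (Theorem \ref{main}). The surplus may be any such spectrally negative L\'evy process with finite mean. Heavy tails and infinite variance are allowed.
\item Some condition on the tail is needed. For \emph{every} bounded claim distribution, barrier optimality fails for a suitable loading and all small fixed costs (Theorem \ref{bounded}).
\item For frozen treaties even complete monotonicity is not enough. For every $n\ge2$ there is a Cram\'er-Lundberg model, with claims that are a mixture of $n+1$ exponentials, whose signing region has at least $n$ components. In it, each barrier strategy loses almost all of the possible saving from some initial surplus (Theorem \ref{frozen}).
\end{itemize}

The main difficulty in Theorem \ref{main} is that the payoff on signing is the value of a nonlinear control problem, with no closed form. We use only its convexity and its Hamilton-Jacobi-Bellman (HJB) equation. Together they express the loss from delaying as the integral of the claim tail against a function that changes sign once. Log-convexity then enters through the classical single-crossing property of totally positive kernels \cite{Karlin}.

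The rest of the paper is organized as follows. The model is described in Section \ref{sec:setting}, and the barrier theorem is stated in Section \ref{sec:sol}. Section \ref{sec:ex} gives examples and the two negative results. The longer proofs are in the appendix.

\section{Problem Formulation}\label{sec:setting}

Fix a filtered probability space satisfying the usual conditions. It carries a Brownian motion $B$ and an independent Poisson random measure $N$ on $(0,\infty)^2$ with intensity $dt\,\nu(dz)$, both relative to the filtration $(\mathcal F_t)$. We call these data a \emph{basis}. An atom $(t,z)$ of $N$ is a claim of size $z$ at time $t$. We assume $\nu\ne0$ and $\int(z\wedge z^2)\nu(dz)<\infty$, and write $\bn(z):=\nu((z,\infty))$. Without reinsurance or injections the surplus is $x+\Lambda_t$, where
$$
\Lambda_t:=at+\sigma B_t-\int_0^t\!\!\int z\,\widetilde N(ds,dz),\qquad a\in\R,\ \sigma\ge0,
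$$
and $\widetilde N$ is the compensated measure. We exclude the case in which $\Lambda$ has nonincreasing paths. If $\nu$ is finite, the premium rate is $c:=a+\int z\,\nu(dz)$, and $\sigma=0$ gives the Cram\'er-Lundberg model. We call the model \emph{regular} if $\nu$ is finite and $\sigma>0$.

Let $\rho>0$ be the discount rate, $\theta>0$ the reinsurer's loading and $K>0$ the fixed cost. A \emph{treaty} is a predictable function $\xi_t(z)\in[0,z]$, the part of a claim $z$ at time $t$ that is paid by the reinsurer, such that
$$
\|\xi\|:=\E\int_0^\infty e^{-\rho t}\int\xi_t(z)\nu(dz)\,dt<\infty .
$$
The excess-of-loss treaty with retention $d\in(0,\infty]$ is $\xi(z)=(z-d)^+$. The Brownian part is not reinsured. Recoveries net of reinsurance premia are
$$
Y^\xi_t:=\int_0^t\!\!\int\xi_s(z)N(ds,dz)-(1+\theta)\int_0^t\!\!\int\xi_s(z)\nu(dz)\,ds .
$$

A \emph{strategy} is a pair $(\tau,\xi)$, where $\tau\le\infty$ is a stopping time and $\xi$ is a treaty that vanishes for $t\le\tau$. The fee is taken from the surplus at time $\tau$. The injections needed to keep the surplus nonnegative are
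$$
I_t:=\sup_{s\le t}\big(K1_{\{s\ge\tau\}}-x-\Lambda_s-Y^\xi_s\big)^+ .
$$
The problem with \emph{adjustable} treaties is
\begin{equation}\label{U}
U(x):=\inf_{(\tau,\xi)}\E\int_{[0,\infty)}e^{-\rho t}dI_t=\inf_{(\tau,\xi)}\E[I_T],\qquad x\ge0,
\end{equation}
where $T$ is an independent exponential time of rate $\rho$. The problem with \emph{frozen} treaties has value $U^\fr$. In it we require $\xi_t(z)=\xi(z)1_{\{t>\tau\}}$ for an $\mathcal F_\tau$-measurable function $\xi(\cdot)$.

\section{Solution to the problem}\label{sec:sol}

We reduce \eqref{U} to an optimal stopping problem, describe its payoff, and then solve it.

\subsection{Reformulation of the problem}

Let $M^\xi:=\sup_{t\le T}(-\Lambda_t-Y_t^\xi)$. For $x\in\R$ put
$$
G_\xi(x):=\E(M^\xi-x)^+,\qquad G(x):=\inf_\xi G_\xi(x).
$$
Thus $G_0$ is the cost without reinsurance, and $G$ is the least cost once the fee has been paid. Let $G^\fr$ be the infimum over deterministic, time-independent treaties. These functions are nonincreasing and $1$-Lipschitz, have slope $-1$ on $(-\infty,0]$, and vanish at $+\infty$.

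Let $X$ be the uncontrolled surplus reflected at zero, started at $x$ under $\E_x$, and let $\tau_b:=\inf\{t\ge0:X_t\ge b\}$. Put $\psi(\beta):=\log\E e^{\beta\Lambda_1}$, and let $\Phi$ be the positive root of $\psi=\rho$. The scale function $W$ vanishes on $(-\infty,0)$, is continuous and increasing on $[0,\infty)$, and has Laplace transform $1/(\psi-\rho)$. Put $\overline W(x):=\int_0^xW$ and $Z:=1+\rho\overline W$. We use the following facts from \cite[Sections 3--4]{APP}, \cite[Chapter 8]{Kyp} and \cite{Pis}.

First, $W$ is log-concave on $(0,\infty)$. If $\sigma>0$, then $W\in C^2(0,\infty)$, $W(0)=0$ and $W'(0+)=2/\sigma^2$. Second,
\begin{equation}\label{G0}
G_0(x)=\frac{Z(x)}{\Phi}-\int_0^xZ-\frac a\rho,\qquad u_0(x):=-G_0'(x)=Z(x)-\frac\rho\Phi W(x)=\mathbb P(M^0>x).
\end{equation}
The function $u_0$ is positive, continuous and strictly decreasing on $(0,\infty)$. Third, $\E_x e^{-\rho\tau_b}=Z(x)/Z(b)$ for $0\le x\le b$, so $e^{-\rho t}Z(X_t)$ is a nonnegative local martingale. Finally, for bounded measurable $q$,
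\begin{equation}\label{res}
Rq(x):=\E_x\!\int_0^\infty\! e^{-\rho t}q(X_t)dt=Z(x)\frac\Phi\rho\int_0^\infty\! e^{-\Phi y}q(y)dy-\int_0^x\!W(x-y)q(y)dy .
\end{equation}

Define the saving from signing at once, its ratio to $Z$, and the best saving:
$$
g(x):=G_0(x)-G(x-K),\qquad f:=g/Z,\qquad V(x):=\sup_\tau\E_x\big[e^{-\rho\tau}g(X_\tau)\big].
$$
The \emph{signing region} is $\Reg:=\{x\ge0:V(x)=g(x)\}$. The \emph{barrier strategy} at $b$ signs at $\tau_b$. It saves $f(b)Z(x)$ if $x\le b$, and $g(x)$ if $x\ge b$. Replacing $G$ by $G^\fr$ defines $g^\fr,f^\fr,V^\fr$ and $\Reg^\fr$.

\begin{proposition}\label{red}
The following hold for both adjustable and frozen treaties.
\begin{enumerate}[(a)]
\item $U=G_0-V$, and the entry time of $X$ into $\Reg$ is optimal for $V$.
\item If $x\in\Reg$, then $f(x)\ge f(x')$ for all $x'\ge x$.
\item If $\sup f>0$ and $b$ is the smallest maximizer of $f$ on $[0,\infty)$, then $V=f(b)Z$ on $[0,b]$ and $b=\min\Reg$.
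\end{enumerate}
\end{proposition}

\begin{proof}
Until the fee is paid, the injections are those of the uncontrolled company. The remaining ones are those of a company that starts at time $\tau$ with surplus $X_\tau-K$, on the shifted basis. The function $G$ is Lipschitz and does not depend on the basis (Proposition \ref{pure} below). Conditioning on $\mathcal F_\tau$ and discretizing $X_\tau$ therefore shows that the least remaining cost is $G(X_\tau-K)$. In the frozen case it is $G^\fr(X_\tau-K)$. Subtracting from the same decomposition of $G_0$ gives $U=G_0-V$. The entry time is optimal because $X$ is Feller, $g$ is bounded and continuous, and $\rho>0$; see \cite[Chapter 3]{Shi}.

Part (b) follows from $V(x)\ge f(x')Z(x)$. For (c), the bound $g\le f(b)Z$ and optional stopping give $V\le f(b)Z$, and the barrier at $b$ attains this on $[0,b]$.
\end{proof}

Part (c) is the ratio argument of \cite{BL}. As in \cite{APP}, it solves the problem for small initial surplus. The real question is the shape of $\Reg$ above $b$.

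\subsection{Optimal reinsurance}

In a regular model, for a deterministic function $\xi(z)\in[0,z]$, let
$$
\L_\xi F(x):=\frac{\sigma^2}2F''(x)+cF'(x)+\int\big[F(x-z+\xi(z))-F(x)-(1+\theta)\xi(z)F'(x)\big]\nu(dz).
$$
For $\xi=0$ this is
$$
\L F(x)=\frac{\sigma^2}2F''(x)+cF'(x)-\int_0^\infty\bn(z)F'(x-z)\,dz,
$$
and $(\L-\rho)Z=(\L-\rho)G_0=0$ on $(0,\infty)$.

\begin{proposition}\label{pure}
\begin{enumerate}[(a)]
\item $G$ is convex and does not depend on the basis. The infimum defining it is attained, and $G(0)\ge-a/\rho$.
\item Let the model be regular. Then $G\in C^1(\R)\cap C^2[0,\infty)$, $u:=-G'>0$, and $\min_\xi(\L_\xi-\rho)G=0$ on $[0,\infty)$. The minimum at $x$ is attained by the excess-of-loss treaty with retention $\inf\{z>0:u(x-z)>(1+\theta)u(x)\}$. Consequently
\begin{equation}\label{HJB}
(\L-\rho)G(x)=h(x):=\int_0^\infty\bn(z)\big[u(x-z)-(1+\theta)u(x)\big]^+dz,\qquad x\ge0 .
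\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix.
\end{proof}

HJB equations of this kind are studied in \cite{ES11,HV}. Our proof also shows how to compute $G$: in a regular model it is found by shooting on the single parameter $G(0)$ in a Volterra equation. In any model, $u$ denotes minus the right derivative of $G$.

\subsection{Optimal reinsurance timing}

\begin{theorem}\label{main}
Suppose that $\bn$ is positive and log-convex on $(0,\infty)$, and that treaties are adjustable. Then for all $K,\theta,\rho>0$ the function $f$ has a positive maximum on $[0,\infty)$. Let $b^*$ be its smallest maximizer.
\begin{enumerate}[(i)]
\item The signing region is $\Reg=[b^*,\infty)$, and
$$
U(x)=\begin{cases}G_0(x)-\big(G_0(b^*)-G(b^*-K)\big)\dfrac{Z(x)}{Z(b^*)},&0\le x\le b^*,\\[2mm] G(x-K),&x\ge b^*.\end{cases}
$$
For every $x\ge0$ it is optimal to sign at $\tau_{b^*}$ and then to use a treaty that attains $G(x\vee b^*-K)$.
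\item We have $b^*\ge K$, and $b^*$ is nondecreasing in $K$.
\item If the model is regular, $b^*$ is the smallest positive root of $g'Z=gZ'$, and $(1+\theta)u(b^*-K)<1$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix.
\end{proof}

\begin{remark}
In \cite{FFT} the barrier tends to zero as $K\downarrow0$. In a regular model this does not happen. Indeed $u$ is continuous, $u(0)=1$, and $u$ does not depend on $K$, so (iii) bounds $b^*-K$ away from zero. The reason is that an insurer with $(1+\theta)u(x)\ge1$ cedes nothing even when it holds a treaty.
\end{remark}

\section{Examples and Illustrations}\label{sec:ex}

\subsection{Log-convex tails}

A completely monotone L\'evy density has a log-convex tail. Theorem \ref{main} therefore covers the Cram\'er-Lundberg model, with or without a Brownian perturbation, when the claims are mixtures of exponentials, Pareto (in Lomax form) with finite mean, or Weibull or gamma with shape at most one. It also covers gamma and inverse Gaussian claim processes, and stable processes of index in $(1,2)$.

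\subsection{Bounded claims}

\begin{theorem}\label{bounded}
Let $\sigma\ge0$, let $\nu$ be finite with bounded support, and let treaties be adjustable. Put $m:=\max\operatorname{supp}\nu$ and $\theta_c:=1/u_0(m)-1$. For every $\theta<\theta_c$ sufficiently close to $\theta_c$ there is $K_0>0$ with the following property. If $0<K<K_0$, then $\Reg$ contains a point smaller than $m$ but does not contain $K+3m/2$, and no barrier strategy is optimal for all $x$.
\end{theorem}

\begin{proof}
See Appendix.
\end{proof}

At such a loading, cover is worth buying when one claim can just exhaust the surplus. A somewhat richer insurer cedes nothing, and so it prefers to keep the fee.

\subsection{Frozen retentions}

\begin{theorem}\label{frozen}
Let $n\ge2$, $K,\theta,\rho>0$ and $\delta\in(0,1/10]$. There is a Cram\'er-Lundberg model, with safety loading in $(0,\theta)$ and claims distributed as a mixture of $n+1$ exponentials, such that:
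\begin{enumerate}[(i)]
\item $\Reg^\fr$ has at least $n$ connected components;
\item for each barrier strategy there is an initial surplus $x$ from which it saves less than $3\delta V^\fr(x)$, where $V^\fr(x)>0$.
\end{enumerate}
The same holds if only excess-of-loss treaties are allowed.
\end{theorem}

\begin{proof}
See Appendix.
\end{proof}

These models satisfy the hypothesis of Theorem \ref{main}, so the bands are caused by freezing the retention. The best frozen retention depends on the surplus, and the insurer may wait until a better one becomes worthwhile. A related effect appears in the choice between investment projects \cite{DMV}. We do not know whether barrier strategies are always optimal for frozen treaties when the claims follow a single exponential or Pareto law.

\appendix

\section*{Proof of Proposition \ref{pure}}

\textbf{Step 1: convexity and existence.} The map $(x,\xi)\mapsto(M^\xi-x)^+$ is jointly convex, so $G$ is convex. Also
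$$
\E M^\xi\ge-\E(\Lambda_T+Y^\xi_T)=-a/\rho+\theta\|\xi\| .
$$
Hence $G(0)\ge-a/\rho$, and minimizing sequences are bounded in $\|\cdot\|$. By \cite[Lemma A1.1]{DS}, suitable convex combinations of a minimizing sequence converge almost everywhere. They are still minimizing, and by Fatou's lemma their limit is a treaty. Write $Y^\xi=\iint\xi\,d\widetilde N-\theta\iint\xi\,d\nu\,ds$. Since $\xi\le z$, the first term converges uniformly on $[0,T]$ in $L^1$. Fatou's lemma, applied to the second term and then to the expectation, shows that the limit is optimal.

\smallskip
\textbf{Step 2: regular models.} For $\alpha\in\R$ consider the equation
$$
\min_\xi(\L_\xi-\rho)F=0\ \text{ on }[0,\infty),\qquad F(x)=\alpha-x\ \text{ for }x\le0,\qquad F'(0)=-1 .
$$
The minimum is taken separately for each $z$. The equation expresses $F''(x)$ as a continuous functional of $\alpha$ and $F'|_{[0,x]}$, which is Lipschitz for the supremum norm, locally uniformly in $x$. Picard iteration gives a unique solution $F_\alpha\in C^2[0,\infty)$, and it depends continuously on $\alpha$.

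Let $X^\xi$ and $I$ be the reflected surplus and the injections under a treaty $\xi$, with no fee. Let $F\in C^1(\R)\cap C^2[0,\infty)$ have slope $-1$ on $(-\infty,0]$. If $\tau$ is the first passage time of $X^\xi$ above $n\ge x$, It\^o's formula gives
\begin{equation}\label{ito}
F(x)=\E\Big[\int_{[0,\tau]}e^{-\rho t}dI_t+e^{-\rho\tau}F(n)-\int_0^\tau e^{-\rho t}(\L_{\xi_t}-\rho)F(X^\xi_t)dt\Big],
\end{equation}
because $X^\xi$ has no upward jumps. For $F=F_\alpha$ the last integral is nonnegative. Its expectation can be made arbitrarily small, as follows. At the points of a fine time grid, choose the smallest minimizer for the current surplus, and keep it until the next grid point. The error tends to zero with the mesh, because $x\mapsto(\L_\xi-\rho)F_\alpha(x)$ is uniformly continuous on $[0,n]$, uniformly in $\xi$. Therefore
$$
F_\alpha(x)=\inf_\xi\E\Big[\int_{[0,\tau]}e^{-\rho t}dI_t+e^{-\rho\tau}F_\alpha(n)\Big],\qquad0\le x\le n .
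$$
Taking $x=0$ shows that $F_\alpha(n)<0$ if $\alpha<0$, and $F_\alpha(n)>0$ if $\alpha>G_0(0)$. So $F_{\alpha_n}(n)=0$ for some $\alpha_n$. Since one may cede nothing after $\tau$, we have $G-G_0(n)\le F_{\alpha_n}\le G$ on $[0,n]$. Hence $\alpha_n\to G(0)$ and $G=F_{G(0)}$. The numbers $\alpha_n$ do not depend on the basis, so neither does $G$.

Next, $\Lambda_t+Y^\xi_t\le ct+\sigma B_t$, so $G>0$. As $G$ is convex and vanishes at infinity, $u>0$. Finally,
\begin{equation}\label{diff}
(\L-\L_\xi)F(x)=\int\nu(dz)\int_{z-\xi(z)}^z\big[-F'(x-y)+(1+\theta)F'(x)\big]dy .
\end{equation}
For $F=G$ the bracket is nondecreasing in $y$. The right-hand side is thus maximized by the stated excess-of-loss treaty, and the maximum is $h(x)$. This proves (b).

\smallskip
\textbf{Step 3: general models.} Independence of the basis follows from Step 2 and the next lemma. \qed

\begin{lemma}\label{approx}
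Every model is approximated by regular models on the same basis, in such a way that $G$, $G_0$, $U$ and $1/Z$ converge uniformly, $\Phi$ converges, and $W$ converges pointwise on $(0,\infty)$. If $\bn$ is positive and log-convex, the approximating tails can be taken positive and log-convex. If $\nu$ is finite, it can be left unchanged.
\end{lemma}

\begin{proof}
In the $n$-th model keep $a$, replace $\sigma$ by $\sigma+1/n$, and replace each claim $z$ by $\chi_n(z)\le z$. In general take $\chi_n(z)=z1_{\{z\ge1/n\}}$. For finite $\nu$ one may take $\chi_n(z)=z$. In the log-convex case $\bn$ is continuous and strictly decreasing. Define $\bn_n\le\bn$ by replacing $\log\bn$ on $(0,1/n)$ with a supporting line at $1/n$. Take $\chi_n(z)=\bn_n^{-1}(\bn(z))$ if $\bn(z)<\bn_n(0+)$, and $\chi_n(z)=0$ otherwise. The new claims have tail $\bn_n$. In all cases $\chi_n(z)=z$ for $z\ge1/n$, and $\chi_n$ is injective where it is positive.

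A treaty $\xi$ of the original model gives the treaty $\xi\wedge\chi_n$ of the $n$-th model. A treaty of the $n$-th model is also one of the original model. In either direction the net price $\theta\int\xi\,d\nu$ does not increase. The martingale part of the surplus changes by a martingale whose variance per unit time is at most
$$
\varepsilon_n^2:=n^{-2}+\int_{(0,1/n)}z^2\nu(dz).
$$
By Doob's inequality, $\E I_T$ increases by at most $2\varepsilon_n/\sqrt\rho$. So $G$, $G_0$ and $U$ converge uniformly.

Since $\psi_n\to\psi$, we have $\Phi_n\to\Phi$, and the continuity theorem for Laplace transforms gives $Z_n\to Z$ pointwise. These functions are convex and increase to infinity, which gives the remaining claims.
\end{proof}

\section*{Proof of Theorem \ref{main}}

\textbf{Step 1: $g$ is positive somewhere.} For $\gamma\ge0$ let $\kappa_d(\gamma):=\log\E e^{-\gamma(\Lambda_1+Y_1)}$ under the excess-of-loss treaty with retention $d$. For $d<\infty$ this is finite and continuous in $\gamma$, and
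$$
\kappa_\infty(\gamma)-\kappa_d(\gamma)=\gamma\int_d^\infty\bn(z)\big(e^{\gamma z}-1-\theta\big)dz .
$$
Let $\gamma_0:=\sup\{\gamma\ge0:\kappa_\infty(\gamma)\le\rho\}$. Then $\gamma_0<\infty$ and $\kappa_\infty(\gamma_0)\le\rho$. For large finite $d$ we have $\kappa_d(\gamma_0)<\rho$: this follows from the display if $\gamma_0>0$, and is trivial if $\gamma_0=0$. Hence $\kappa_d(\gamma)\le\rho$ for some $\gamma>\gamma_0$. The exponential supermartingale gives $G(x)\le e^{-\gamma x}/\gamma$ for $x\ge0$.

If $g\le0$ on $[0,\infty)$, then $G_0(x)=O(e^{-\gamma x})$. For $\gamma_0<\gamma'<\gamma$ this gives $\E e^{-\gamma'\Lambda_T}\le\E e^{\gamma'M^0}<\infty$, so $\kappa_\infty(\gamma')<\rho$. This contradicts the definition of $\gamma_0$. Since $f(\infty)=0$, the function $f$ has a positive maximum.

\smallskip
\textbf{Step 2: an identity.} In Steps 2--5 the model is regular. Put $s(x):=u(x-K)$. This function is continuous, positive and nonincreasing, and equals $1$ on $(-\infty,K]$. The function $g$ is $C^1$ on $\R$, constant on $(-\infty,0]$, and $C^2$ on $[0,K]$ and on $[K,\infty)$. By Proposition \ref{pure}, $(\L-\rho)g=-q$, where
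\begin{equation}\label{q}
q(x):=\begin{cases}-a-\rho\,(G(0)+K-x)<0,&0\le x<K,\\ h(x-K),&x\ge K.\end{cases}
\end{equation}
For a constant $C$ define
$$
D:=CZ-g,\qquad\Delta:=-D'=s-u_C,\qquad u_C:=Z-\rho(\Phi^{-1}-C)W,
$$
where we used \eqref{G0}. Note that $\Delta=0$ on $(-\infty,0]$. For $x>K$ define
$$
\varphi_x(y):=\big[s(y)-(1+\theta)s(x)\big]^+-\Delta(y),\qquad J(x):=\int_{-\infty}^x\bn(x-y)\varphi_x(y)\,dy .
$$
Since $s$ is nonincreasing, $\varphi_x(y)$ is nondecreasing in $x$. By \eqref{HJB}, the equation $(\L-\rho)D=q$ becomes
\begin{equation}\label{J}
J(x)=-\frac{\sigma^2}2\Delta'(x)-c\Delta(x)-\rho D(x),\qquad x>K .
\end{equation}

\smallskip
\textbf{Step 3: single crossing.} \emph{Suppose that $x>K$, $\Delta\ge0$ on $(-\infty,x]$ and $\Delta(x)=0$. Then there is $\hat y\in[0,x)$ such that, whenever $\hat y<x'\le x$ and $x''>x'$,}
\begin{equation}\label{cross}
\int_{-\infty}^{x'}\bn(x''-y)\varphi_x(y)\,dy\ \ge\ \frac{\bn(x''-\hat y)}{\bn(x'-\hat y)}\int_{-\infty}^{x'}\bn(x'-y)\varphi_x(y)\,dy .
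\end{equation}

By log-convexity, $\bn(x''-y)/\bn(x'-y)$ is nonincreasing in $y$. So it suffices to find $\hat y$ with $\varphi_x\ge0$ on $(-\infty,\hat y)$ and $\varphi_x\le0$ on $(\hat y,x]$. Put $\lambda:=(1+\theta)s(x)$, so that $\varphi_x=u_C-s\wedge\lambda$.

If $\lambda\ge1$, then $\varphi_x=-\Delta$ and we take $\hat y=0$. Suppose $\lambda<1$. We have $u_C=1$ on $(-\infty,0]$, and on $(0,\infty)$
$$
u_C'=\rho W\big[1-(\Phi^{-1}-C)W'/W\big].
$$
Since $W'/W$ is positive and nonincreasing, the bracket is either positive or nondecreasing. Thus $u_C$ is quasi-convex. Also $u_C(x)=s(x)<\lambda$. So $\{y\le x:u_C(y)\le\lambda\}$ is an interval $[\hat y,x]$ with $0<\hat y<x$. To its left, $u_C>\lambda$ and hence $\varphi_x>0$. On it, $u_C\le\lambda$ and $u_C\le s$, and hence $\varphi_x\le0$.

\smallskip
\textbf{Step 4: the marginal ratio decreases up to the barrier.} On $(0,\infty)$ put $p:=g'/Z'$. Then
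$$
\Delta=(p-C)Z',\qquad f'=(p-f)Z'/Z .
$$
By \eqref{G0}, $p=\Phi^{-1}-\overline W/W$ on $(0,K]$. Log-concavity gives $W(y)\le W(x)e^{-(x-y)W'(x)/W(x)}$. Integrating over $y\in(0,x)$ yields $\overline WW'<W^2$, that is,
\begin{equation}\label{Wbar}
(\overline W/W)'>0 .
\end{equation}
So $p'<0$ on $(0,K)$ and $p'(K-)<0$. Moreover $p'(K+)=p'(K-)-G''(0+)/Z'(K)<0$.

We have $p(0+)=\Phi^{-1}$, while $f(0)=\Phi^{-1}-a/\rho-G(0)-K<\Phi^{-1}$. Hence
$$
b:=\inf\{x>0:p(x)\le f(x)\}>0 .
$$
Also $b<\infty$, for otherwise $f$ would increase to $0$, contrary to Step 1. We claim that $p$ is strictly decreasing on $(0,b]$.

Otherwise $x:=\inf\{y>K:p'(y)\ge0\}$ lies in $(K,b)$. Choose $C=p(x)$. Then $\Delta>0$ on $(0,x)$ and $\Delta(x)=\Delta'(x)=0$. Also $D(x)=(p(x)-f(x))Z(x)>0$, so $J(x)=-\rho D(x)<0$ by \eqref{J}.

Let $t\downarrow0$. Since $\varphi_x$ is continuous and $\varphi_x(x)=0$,
$$
\int_{-\infty}^{x-t}\bn(x-y)\varphi_x(y)\,dy=J(x)+o(t).
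$$
Use $\varphi_{x-t}\le\varphi_x$, and then \eqref{cross} with $x'=x-t$ and $x''=x$. This gives
$$
J(x-t)\le\int_{-\infty}^{x-t}\bn(x-t-y)\varphi_x(y)\,dy\le\frac{\bn(x-t-\hat y)}{\bn(x-\hat y)}\big(J(x)+o(t)\big).
$$
As $\log\bn$ is convex and strictly decreasing, the ratio is at least $1+kt$ for some $k>0$. Since $J(x)<0$, it follows that $J(x)-J(x-t)\ge k|J(x)|t+o(t)$. On the other hand, $\Delta(x-t)$ and $D(x-t)-D(x)$ are $o(t)$. So \eqref{J} gives
$$
\frac{\sigma^2}2\Delta'(x-t)=J(x)-J(x-t)+o(t)>0
$$
for small $t$. As $\Delta(x)=0$, this makes $\Delta$ negative just to the left of $x$, a contradiction. The claim follows.

\smallskip
\textbf{Step 5: verification.} Now choose $C=f(b)=p(b)$. By Step 4, $\Delta>0$ on $(0,b)$ and $D(b)=\Delta(b)=0$. Hence $D>0$ on $(-\infty,b)$ and $D''(b-)\ge0$. Therefore
$$
q(b-)=\frac{\sigma^2}2D''(b-)+\int_0^b\bn(b-y)\Delta(y)\,dy>0 .
$$
By \eqref{q} this forces $b>K$ and $h(b-K)>0$, and thus $(1+\theta)u(b-K)<1$. By \eqref{J}, $J(b)=\sigma^2D''(b)/2\ge0$.

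Let $w:=CZ$ on $(-\infty,b]$ and $w:=g$ on $[b,\infty)$. Then $w$ is bounded, $C^1$ and piecewise $C^2$. It satisfies $w\ge g$, $w'(0)=0$, and $(\L-\rho)w=0$ on $(0,b)$. For $x>b$,
\begin{align*}
-(\L-\rho)w(x)&=\int_{-\infty}^x\bn(x-y)\big[s(y)-(1+\theta)s(x)\big]^+dy-\int_{-\infty}^b\bn(x-y)\Delta(y)\,dy\\
&\ge\int_{-\infty}^b\bn(x-y)\varphi_b(y)\,dy\ \ge\ \frac{\bn(x-\hat y)}{\bn(b-\hat y)}J(b)\ \ge\ 0 ,
\end{align*}
where we applied Step 3 at the point $b$. By It\^o's formula, $e^{-\rho t}w(X_t)$ is a bounded supermartingale, so $V\le w$. The barrier strategy at $b$ saves $w$. Hence $V=w$ and $\Reg=[b,\infty)$. Proposition \ref{red}(c) gives $b=b^*$. This proves (i) and (iii) for regular models. It also shows that $f$ increases on $[0,b^*]$.

\smallskip
\textbf{Step 6: general models.} Take the log-convex approximations of Lemma \ref{approx}. Then $f_n\to f$, $g_n\to g$ and $V_n\to V$ uniformly. Since $\max f>0=f(\infty)$, the barriers $b_n^*>K$ are bounded. Along a subsequence they converge to a maximizer $b'\ge K$ of $f$.

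In the limit, $V=g$ on $[b',\infty)$, $V=f(b')Z$ on $[0,b']$, and $f$ is nondecreasing on $[0,b']$. So $f$ is constant on $[b^*,b']$, and $\Reg=[b^*,\infty)$. Together with Propositions \ref{red} and \ref{pure}(a), this proves (i).

If $b^*<K$, then $f$ is constant on $(b^*,K)$. So is $g'/Z'=\Phi^{-1}-\overline W/W$. This contradicts \eqref{Wbar}, which holds for right derivatives in every model. Hence $b^*\ge K$.

Finally, raising $K$ to $K'$ subtracts $[G(x-K')-G(x-K)]/Z(x)$ from $f(x)$. By convexity of $G$ this is nonincreasing in $x$, so the smallest maximizer cannot decrease. \qed

\section*{Proof of Theorem \ref{bounded}}

\textbf{Step 1: preliminaries.} Define $h$ by the integral in \eqref{HJB}, and $q$ by \eqref{q}; here we also allow $K=0$. In a regular model It\^o's formula gives $g=Rq$. This identity extends to $\sigma=0$ by Lemma \ref{approx} and \eqref{res}. Indeed, convexity gives $u_n\to u$ almost everywhere, so $q_n\to q$ boundedly and almost everywhere. Hence, for every stopping time $\tau$,
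\begin{equation}\label{dyn}
g(x)=\E_x\Big[\int_0^\tau e^{-\rho t}q(X_t)dt+e^{-\rho\tau}g(X_\tau)\Big].
\end{equation}

The function $u_0$ is the Laplace transform, at $\rho$, of the ruin time. Apply the strong Markov property when the surplus started at $y+z$ first falls below $y$. This passage has a positive probability of overshoot, so
\begin{equation}\label{nwu}
u_0(y+z)>u_0(y)u_0(z),\qquad y,z>0 .
\end{equation}
This is a strict form of an inequality for geometric sums in \cite{Brown}. It implies $u_0(x-z)\le u_0(x)/u_0(z)$ for $x\ge0$ and $z>0$. In a regular model, insert this into \eqref{diff} with $F=G_0$ and let $n\to\infty$ in \eqref{ito}. We obtain
$$
0\le G_0-G\le\frac1\rho\int_0^m\bn(z)\Big[\frac1{u_0(z)}-1-\theta\Big]^+dz .
$$
By Lemma \ref{approx} this bound also holds for $\sigma=0$.

\smallskip
\textbf{Step 2: where reinsurance is used.} Let $\theta=\theta_c-\varepsilon$ with $\varepsilon\downarrow0$. The last bracket is at most $\varepsilon$, and for each $z<m$ it is eventually negative. So $G_0-G=o(\varepsilon)$ uniformly. By convexity, $u\to u_0$ on $(0,\infty)$.

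We have $(1+\theta_c)u_0(3m/4)>1$. By \eqref{nwu} there is $r\in(0,m/8)$ with $(1+\theta_c)u_0(3m/2+r)>u_0(m/2-r)$. For small $\varepsilon$ both inequalities hold for $\theta$ and $u$. Therefore
\begin{equation}\label{zero}
h=0\quad\text{on }[0,3m/4]\cup[3m/2-r,\,3m/2+r].
\end{equation}
However, $h$ does not vanish almost everywhere on $[0,m]$. If it did, \eqref{res} would give $G_0-G=Rh=CZ$ on $[0,m]$, with $C=o(\varepsilon)$. Then
$$
(1+\theta)u(m-)=1-\varepsilon u_0(m)+o(\varepsilon)<1 ,
$$
and so $h(x)\ge[1-(1+\theta)u(x)]\int_x^m\bn>0$ for $x$ just below $m$. This is a contradiction. Fix such a small $\varepsilon$.

\smallskip
\textbf{Step 3: conclusion.} Let $f^0:=Rh/Z\ge0$ be the function $f$ for $K=0$. It is nonincreasing by \eqref{dyn}, and $f^0(m)<f^0(0)$ by \eqref{res} and Step 2. Since $|f-f^0|\le K$, for small $K$ the maximum of $f$ is positive and all its maximizers are below $m$. The smallest one, $b$, equals $\min\Reg$.

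By \eqref{q} and \eqref{zero}, $q\le0$ on $[0,K+3m/4]$ and $q<0$ on $[0,K)$. Take $0\le x<x'\le K+3m/4$. With positive probability, $X$ started at $x$ spends positive time in $[0,K)$ before $\tau_{x'}$. So \eqref{dyn} gives $f(x)<f(x')$. Hence $b\ge K+3m/4$.

Let $x_0:=K+3m/2$, and let $\tau$ be the exit time from $(x_0-r,x_0+r)$. With positive probability the exit is caused by a claim larger than $7m/8$. Then $X_\tau<b$, so $V(X_\tau)>g(X_\tau)$. By \eqref{dyn} and \eqref{zero},
$$
g(x_0)=\E_{x_0}\big[e^{-\rho\tau}g(X_\tau)\big]<\E_{x_0}\big[e^{-\rho\tau}V(X_\tau)\big]\le V(x_0).
$$
Thus $x_0\notin\Reg$. A barrier below $m$ is not optimal from $x_0$, and a barrier in $[m,\infty]$ is not optimal from $0$. \qed

\section*{Proof of Theorem \ref{frozen}}

We add rare claims to a Brownian surplus and compute the saving to first order. At the end we replace the Brownian motion by small exponential claims.

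\smallskip
\textbf{Step 1: the first-order saving.} In Steps 1--3, $R$ and $Z$ refer to the claim-free surplus $t+B_t$. Put
$$
\gamma:=1+\sqrt{1+2\rho},\qquad u_B(x):=1\wedge e^{-\gamma x},\qquad z_0:=\gamma^{-1}\log(1+\theta),
$$
and
$$
k_z(x):=R\big[u_B(\cdot-z)-(1+\theta)u_B\big](x).
$$
This function is bounded, jointly continuous, and nondecreasing in $z$.

For $z=z_0$ the bracket is negative on $[0,z_0)$ and zero afterwards, so $k_{z_0}<0$ everywhere. For $z>z_0$ the bracket is at least $(e^{\gamma z}-1-\theta)u_B-e^{\gamma z}1_{[0,z]}$ on $[0,\infty)$. Solving the resolvent equation gives
$$
Ru_B(x)=\frac{(x+1/\gamma)e^{-\gamma x}}{\gamma-1},
$$
whereas $R1_{[0,z]}(x)\le\rho^{-1}e^{-\gamma(x-z)}$. Hence, for each $z>z_0$, we have $k_z(x)>0$ for large $x$.

Let $\nu_*$ be a finite measure with finite mean. Consider the regular model with $\sigma=c=1$ and claim measure $\varepsilon\nu_*$, and mark its quantities by a superscript $\varepsilon$. For a deterministic, time-independent treaty $\xi$, \eqref{ito} and \eqref{diff} give
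$$
\frac{G_0^\varepsilon(x)-G^\varepsilon_\xi(x)}\varepsilon=\int\nu_*(dz)\int_{z-\xi(z)}^z\E\int_0^\infty e^{-\rho t}\big[u_0^\varepsilon(X^\xi_t-y)-(1+\theta)u_0^\varepsilon(X_t^\xi)\big]dt\,dy .
$$
The expected supremum on $[0,T]$ of the distance between $X^\xi$ and the claim-free reflected process is $O(\varepsilon)$, uniformly in $x$ and $\xi$. Also $u_0^\varepsilon\to u_B$ uniformly, because $M^0$ converges in law to an exponential variable. As $u_B$ is Lipschitz, the expectation tends to $k_y(x)$, uniformly in $x$, $y$ and $\xi$. Therefore
\begin{equation}\label{first}
\varepsilon^{-1}\sup_\xi\big(G_0^\varepsilon-G_\xi^\varepsilon\big)(x)\longrightarrow\Gamma(x):=\int_0^\infty\bn_*(y)\,k_y(x)^+dy,\qquad\text{uniformly in }x\ge0 .
\end{equation}
The set $\{y:k_y(x)>0\}$ is empty or a half-line contained in $(z_0,\infty)$. So the limit is the same if $\xi$ ranges only over excess-of-loss treaties with retention in $[z_0,\infty]$.

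\smallskip
\textbf{Step 2: one exponential gives one distant peak.} For $\beta>0$ put
$$
\Gamma_\beta(x):=\int_0^\infty e^{-\beta y}k_y(x)^+dy,\qquad m_\beta:=\max_{x\ge0}\frac{\Gamma_\beta(x)}{Z(x)}>0,\qquad H_\beta:=\frac{\Gamma_\beta}{m_\beta}.
$$
Then $H_\beta$ is bounded and $0\le H_\beta\le Z$, with $H_\beta=Z$ at some point $x_\beta$. We claim that $H_\beta\to0$ uniformly on compact sets as $\beta\to\infty$. It then follows that $x_\beta\to\infty$.

Fix $A>0$. By continuity and compactness there is $r>0$ such that $k_y\le0$ on $[0,A]$ for all $y\le z_0+2r$. So $\Gamma_\beta\le(\rho\beta)^{-1}e^{-\beta(z_0+2r)}$ on $[0,A]$. Choose $x'$ with $k_{z_0+r}(x')>0$. Then
$$
m_\beta\ge\frac{k_{z_0+r}(x')}{\beta Z(x')}e^{-\beta(z_0+r)},
$$
and the claim follows.

\smallskip
\textbf{Step 3: $n$ peaks.} Put $\eta:=\delta^{n+1}$ and $y_0:=0$. For $i=1,\dots,n$, choose $\beta_i$ so large that $x_i:=x_{\beta_i}$ and $H_{\beta_i}$ satisfy
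$$
Z(x_i)\ge2\delta^{-i}Z(y_{i-1}),\qquad H_{\beta_i}\le\eta\ \text{ on }[0,y_{i-1}].
$$
Then choose $y_i>x_i$ so that $\sum_{j\le i}\delta^jH_{\beta_j}\le\eta Z$ on $[y_i,\infty)$.

Take $\bn_*(z):=\sum_{j=1}^n\delta^jm_{\beta_j}^{-1}e^{-\beta_jz}$, so that $\Gamma=\sum_j\delta^jH_{\beta_j}\le Z$. For $F:=\Gamma/Z$ the construction gives
$$
F(x_i)\ge\delta^i,\qquad F(y_i)\le2\eta,\qquad\sup_{[y_i,\infty)}F\le\eta+\sum_{j>i}\delta^j<3\delta^{i+1},\qquad\sup_{[0,y_{i-1}]}\Gamma\le\tfrac12\delta^iZ(x_i).
$$
Consequently
\begin{equation}\label{peaks}
F(y_i)<3\delta F(x_{i+1}),\qquad\sup_{[y_i,\infty)}F^+<3\delta F(x_i),\qquad\sup_{[0,y_{i-1}]}\Gamma^+<\tfrac23\Gamma(x_i),
\end{equation}
where the first inequality holds for $i<n$ and the other two for $i\le n$. These inequalities are strict and homogeneous in $\Gamma$. They survive small uniform perturbations of $\Gamma$ and $1/Z$.

\smallskip
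\textbf{Step 4: removing the Brownian motion.} Replace $B$ by $B^\ell$, which is $\ell t/2$ minus an independent compound Poisson process with L\'evy tail $\bn_\ell(z)=\frac12\ell^2e^{-\ell z}$. This gives a Cram\'er-Lundberg model with premium rate $1+\ell/2$ and claim measure $\nu_\ell+\varepsilon\nu_*$.

The process $B^\ell$ is centred, has variance $t$, and converges in law to $B$ as $\ell\to\infty$. By Skorokhod's representation and Doob's inequality, there is a coupling, independent of $T$ and of the rare claims, such that $\E\sup_{t\le T}|B_t^\ell-B_t|\to0$.

A treaty $\xi$ now also applies to the new small claims. Let $Y'$ be their contribution to $Y^\xi$, and fix $r>0$. The claims larger than $r$ contribute at most $\rho^{-1}\int_{(r,\infty)}z\,\nu_\ell(dz)\to0$ to $\E\sup_{t\le T}Y_t'$. Let $Y''$ be the contribution of the others, and put $\kappa:=r^{-1}\log(1+\theta)$. Since $e^{\kappa y}-1\le(1+\theta)\kappa y$ on $[0,r]$, the process $e^{\kappa Y''}$ is a supermartingale, and so $\E\sup_tY_t''\le1/\kappa$. As $r$ is arbitrary,
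$$
\sup_\xi\E\sup_{t\le T}Y'_t\to0 .
$$
Thus, for fixed $\varepsilon$, the cost of every treaty $\xi$ is at least $G^\varepsilon_\xi-o(1)$, uniformly in $x$ and $\xi$. For excess-of-loss treaties with retention in $[z_0,\infty]$ we have $\E\sup_{t\le T}|Y_t'|\to0$ uniformly. Their costs therefore converge to $G_\xi^\varepsilon$, again uniformly.

Combine this with \eqref{first}. Take $\varepsilon$ small, then $\ell$ large, and let the fixed cost be $\varepsilon^2$. Since $G^\fr$ is $1$-Lipschitz, $g^\fr/\varepsilon$ is uniformly as close to $\Gamma$ as we wish. This holds both for all treaties and for excess-of-loss treaties only. The Laplace exponents converge, so $1/Z$ is also uniformly close to its Brownian counterpart, as in Lemma \ref{approx}. Hence we can arrange that \eqref{peaks} holds with $g^\fr$ and $f^\fr$ in place of $\Gamma$ and $F$.

The claims are a mixture of $n+1$ exponentials. With $\mu_*:=\int z\,\nu_*(dz)$, the safety loading is $(1-\varepsilon\mu_*)/(\ell/2+\varepsilon\mu_*)$, which lies in $(0,\theta)$.

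\smallskip
\textbf{Step 5: conclusion.} From now on $Z$ belongs to the model just constructed. By the first inequality in \eqref{peaks} and Proposition \ref{red}(b), $y_i\notin\Reg^\fr$ for $1\le i<n$.

Suppose that $\Reg^\fr$ does not meet $(y_{i-1},y_i)$ for some $i\le n$. Then the optimal stopping time from $x_i$ stops in $[0,y_{i-1}]$, in $[y_i,\infty)$, or never. Since $e^{-\rho t}Z(X_t)$ is a supermartingale,
$$
V^\fr(x_i)\le\sup_{[0,y_{i-1}]}(g^\fr)^++Z(x_i)\sup_{[y_i,\infty)}(f^\fr)^+<\big(\tfrac23+3\delta\big)g^\fr(x_i)<g^\fr(x_i),
$$
which is impossible. So $\Reg^\fr$ meets each of the $n$ intervals, and (i) follows.

A barrier $b\le y_1$, started from $y_1$, saves
$$
f^\fr(y_1)Z(y_1)<3\delta f^\fr(x_2)Z(y_1)\le3\delta V^\fr(y_1).
$$
A barrier $b>y_1$, started from $0$, saves at most $\sup_{[y_1,\infty)}(f^\fr)^+<3\delta f^\fr(x_1)\le3\delta V^\fr(0)$. This proves (ii).

Finally, multiply all amounts of money by $K/\varepsilon^2$. This turns the fixed cost into $K$ and preserves $\theta$, $\rho$, the safety loading, (i) and (ii). \qed

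\end{document}
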